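\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aw}{{\rm AoP}_{\rm w}}

\begin{document}

\title{Age of Positioning with Finite-Rate Motion Reports:\\
The Exact High-Resolution Limit at Waypoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Age of Positioning (AoP) model of Hussain et al., a server tracks a random waypoint agent by dead reckoning, using imprecise headings and occasional queued position fixes. Each hop adds a mean squared error $\sigma^2$, so the error is $\sigma^2J$ when the freshest fix is $J$ hops old. We determine how far this can be improved when the imprecision comes from the finite size of the heading reports. We assume that the agent knows its position at waypoints, the server knows the hop durations, reports are not delayed, and fixes are scheduled independently of the headings. An error-feedback code with the same report alphabet then replaces $\sigma^2J$ by $2\sigma^2(1-2^{-J})$ at high resolution. Our main result is a matching converse: to leading order, no causal code has a smaller error averaged over waypoints, whatever the queue. Without fixes, we also obtain the exact high-rate distortion under an entropy constraint. The converse uses a rate-distortion Lagrangian as a potential, together with a low-rate inequality for the uniform source.
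\end{abstract}

\section{Introduction}

Age of Information measures the staleness of a receiver's latest update~\cite{kaul}. Hussain, Emenonye, Buehrer and Dhillon~\cite{aop} turned it into a positioning error, the AoP, for an agent following the random waypoint (RWP) model. Their agent offers a position fix at each waypoint, and the fix enters a queue with a polling probability $p$. In their dead reckoning (DR) mode the server also learns each heading, up to an error uniform on $(-\epsilon,\epsilon)$. These errors accumulate. The AoP is therefore proportional to $\kappa=\epsilon^2/3$ and diverges as $p\to0$. The heading error is attributed to a sensor in~\cite{aop}, but the same error law results from rounding the heading to one of $K=\pi/\epsilon$ directions. Their DR formulas thus describe one particular code with $K$ letters per hop. We ask what the best such code achieves.

This is a zero-delay source coding problem. The structure of optimal codes for Markov sources is classical~\cite{wits}, as is the use of error feedback to stop drift, in differential quantization~\cite{cutler} and in chain codes for curves~\cite{chain}. Exact performance limits are harder to obtain. Gish and Pierce~\cite{gish} and Linder and Zamir~\cite{linder} found them at high resolution for scalar sources with densities. The closest converse for vector sources is the causal Shannon lower bound of Kostina and Hassibi~\cite{kostina}. For non-Gaussian increments it requires finite differential entropy, and it differs from their achievable rate by a space-filling term. Directed-information bounds cover more general models, but need not equal the operational optimum~\cite{atay}. Remote estimation of self-propelled particles has been studied with unquantized transmissions~\cite{park}.

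None of these results gives the limit for RWP motion. Given its duration, a hop lies on a circle, so its differential entropy is $-\infty$. The server's uncertainty after a hop is a thin ring whose width is comparable to a quantization cell at every rate. High-resolution approximations therefore fail across the ring. Moreover, the encoder can shape future rings through its present choice of cells.

\textit{Contributions}: Under the assumptions of Section~II, we find the least error at waypoints, including its constant, as the reports become fine. The result covers every hop law with a finite logarithmic moment and every queue that ignores the headings, including the four queues of~\cite{aop}. The linear age penalty $J$ becomes the bounded penalty $2(1-2^{-J})$. As a consequence, Bernoulli polling through any such queue improves on never polling by a factor of at most $1+p$, to leading order. The code is a form of differential quantization, and the main contribution is the converse. As in~\cite{kostina}, we propagate a rate-distortion quantity from step to step. We use a Lagrangian at one particular slope in place of entropy power, and this removes the space-filling gap. We know of no earlier sharp converse for this source.

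\section{System Model and Preliminaries}

\subsection{Mobility Model}
The waypoints are
\begin{equation}
S_n=S_{n-1}+L_nU_n,\qquad L_n=vY_n,
\end{equation}
where $S_0$ is known and $v$ is the speed. The headings $U_n$ are i.i.d.\ and uniform on the unit circle. The durations $Y_n>0$ are i.i.d.\ with $\E|\log Y_1|<\infty$. The cases treated in~\cite{aop} are $Y_n=D_a$ and $Y_n\sim{\rm Exp}(\lambda)$. The agent knows $S_n$ exactly at waypoint $n$; that is, the baseline error subtracted in~\cite{aop} is set to zero. Logarithms are natural, and $U^n=(U_1,\dots,U_n)$.

\subsection{Queuing and Reporting Model}
A \emph{fix} is an exact value $S_k$, sent through the queue. The \emph{timing record} $T$ consists of all hop durations, polling decisions and service times, together with any randomness used by the code. We assume that $T$ is independent of the headings.

For each hop the agent also sends a discrete \emph{report} $M_n$, which may be any function of $(T,U^n)$. Like the headings in the DR mode of~\cite{aop}, reports bypass the queue. The server forms an estimate $\hat S_n$ from $T$, $M^n$ and the delivered fixes. Let $k_n\le n$ be the index of the freshest of these fixes, with $k_n=0$ if there is none. We require only that $(k_n)$ is nondecreasing and determined by $T$. The age in hops is $J_n=n-k_n$.

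At \emph{resolution} $\ell>0$, report $n$ has an alphabet of size
\begin{equation}
K_n=\lceil \pi L_n/\ell\rceil ,\qquad\text{and we put}\qquad \sigma^2=\ell^2/3 .
\end{equation}
For deterministic hops and $\ell=vD_a\epsilon$ with $\epsilon=\pi/K$, this gives $K_n=K$ and $\sigma^2=\kappa v^2D_a^2$. Rounding each heading and adding up the rounded hops then gives error $\sigma^2J_n$ at waypoint $n$ to leading order, as in~\cite{aop}.

\section{Limits on the Age of Positioning}

\subsection{The metric and a code}
Define the \emph{waypoint AoP} and the mean saturated age by
\begin{equation}
\Aw(N)=\frac1N\sum_{n=1}^N\E|S_n-\hat S_n|^2,\qquad
\Gamma_N=\frac1N\sum_{n=1}^N\E\big[1-2^{-J_n}\big],
\end{equation}
and let $\Aw=\limsup_N\Aw(N)$. This metric measures the error accumulated over completed hops. Corollary~\ref{cor:dd1} relates it to the continuous-time average used in~\cite{aop}.

In the \emph{sector code}, both ends maintain a reference point $z_n$, starting from $z_0=S_0$. The agent divides the plane into $K_n$ equal sectors at the origin and reports the one containing $S_n-z_{n-1}$. With $\hat U_n$ the unit bisector of that sector, both ends set $z_n=z_{n-1}+L_n\hat U_n$. A server holding the fix $S_k$ can compute
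\begin{equation}\label{eq:dec}
\hat S_{n,k}=z_n+\Pi_n\cdots\Pi_{k+1}(S_k-z_k),\qquad \Pi_j=\hat U_j\hat U_j^{\rm T}.
\end{equation}
It outputs $\hat S_{n,k_n}$ if $J_n\le h$ and $z_n$ otherwise, with the cutoff $h$ given in Appendix-A. The encoder needs no knowledge of the queue, and neither end uses future timing.

Each report replaces the error transverse to the new hop by a fresh rounding error of variance about $\sigma^2$. The error along the hop survives. Since the heading is uniform, this is half of the old squared error on average.

\subsection{Optimality}
Below, $o(\ell^2)$ refers to $\ell\to0$ and depends only on the law of $L_1$. It is uniform in $N$, the queue and the code.

\begin{thm}\label{thm:ach}
For every $N$, the sector code at resolution $\ell$ satisfies
\begin{equation}
\Aw(N)\le 2\sigma^2\,\Gamma_N+o(\ell^2).
\end{equation}
\end{thm}
\begin{proof}
See Appendix-A.
\end{proof}

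A competing code could spend letters on the error along the hop. It could also use staggered or hexagon-like cells, or alternate coarse and fine descriptions. The next theorem rules out a leading-order gain from any such choice.

\begin{thm}\label{thm:conv}
For every $N$, every encoder whose $n$-th report takes at most $K_n$ values given $T$, and every estimator,
\begin{equation}
\Aw(N)\ge 2\sigma^2\,\Gamma_N-o(\ell^2).
\end{equation}
\end{thm}
\begin{proof}
See Appendix-D, which uses Appendices B and C.
\end{proof}

Without fixes, the sector code remains optimal when rate may be moved freely between hops and between trajectories.

\begin{thm}\label{thm:ent}
Suppose no fixes are sent. The infimum of $\Aw$ over all codes with countable alphabets and $\limsup_N H(M^N\mid T)/N\le R$ is
\begin{equation}
\Big(\frac{2\pi^2}{3}+o(1)\Big)\,v^2e^{2\E\log Y_1}\,e^{-2R},\qquad R\to\infty .
\end{equation}
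\end{thm}
\begin{proof}
See Appendix-D.
\end{proof}

The factor $e^{2\E\log Y_1}$ equals $D_a^2$ for deterministic hops. For exponential hops it equals $e^{-2\gamma}/\lambda^2$, where $\gamma$ is Euler's constant.

\subsection{Consequences for Bernoulli polling}
Now let each waypoint be polled independently with probability $p$.

\begin{cor}\label{cor:any}
Let service times be positive, and let $k_n$ be the freshest fix delivered when waypoint $n$ is reached. For every queue as in Section~II, the least waypoint AoP at resolution $\ell$ satisfies
\begin{equation}
\frac{2\sigma^2}{1+p}-o(\ell^2)\le \inf\Aw\le 2\sigma^2+o(\ell^2).
\end{equation}
The left side is attained by the D/D/1 queue with service time $D_s<D_a$. The right side is achieved without polling.
\end{cor}

For that D/D/1 queue, write $d=D_s/D_a$. The continuous-time DR result of~\cite[Theorem~2]{aop} reads
\begin{equation}\label{eq:old}
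{\rm AoP}=\sigma^2\Big[\frac13+\frac{1-p+pd}{p}\Big].
\end{equation}
The first term comes from the hop in progress, and the second from completed hops.

\begin{cor}\label{cor:dd1}
Consider the D/D/1 queue with $d<1$ and $K$-letter reports, as $K\to\infty$.

(i) If each report is sent at the end of its hop, the least continuous-time AoP over all codes is
\begin{equation}
\frac{v^2D_a^2}{3}+\sigma^2\Big[\frac{2(1-p+pd)}{1+p}+o(1)\Big].
\end{equation}

(ii) If the agent knows its heading at the start of each hop and sends the report then, the sector code achieves
\begin{equation}\label{eq:new}
{\rm AoP}=\sigma^2\Big[\frac13+\frac{4(1-p)+p(6d-3d^2+d^3)}{3(1+p)}+o(1)\Big]
\le\Big(\frac53+o(1)\Big)\sigma^2 .
\end{equation}
\end{cor}
\begin{proof}[Proof of the corollaries]
See Appendix-E.
\end{proof}

In (i), the completed-hop term of \eqref{eq:old} is multiplied by $2p/(1+p)$, and no code does better. In (ii), Theorem~\ref{thm:conv} still shows that the error at the ends of hops is optimal. We do not claim that the time average \eqref{eq:new} is optimal.

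\section{Numerical Results}
Table~\ref{tab} evaluates the leading terms above; it is not a simulation. At $p=0.1$, the waypoint error falls by a factor of $5.5$ with the same reports per hop and the same fixes. At $p=1$ the freshest fix is always one hop old, and plain rounding is already optimal at waypoints.

\begin{table}[h]
\centering
\caption{D/D/1 queue with $D_s=D_a/2$, in units of $\kappa v^2D_a^2$.}\label{tab}
\begin{tabular}{l|cccc}
Polling probability $p$ & 0.01 & 0.1 & 0.5 & 1\\\hline
Waypoint AoP, DR of~\cite{aop} & 100 & 10 & 2 & 1\\
Waypoint AoP, best code & 1.98 & 1.82 & 1.33 & 1\\\hline
Continuous-time AoP \eqref{eq:old}, DR of~\cite{aop} & 99.83 & 9.83 & 1.83 & 0.83\\
Continuous-time AoP \eqref{eq:new}, sector code & 1.65 & 1.50 & 1.04 & 0.73
\end{tabular}
\end{table}

\section{Conclusions}
When DR accuracy is limited by the size of the reports, the waypoint error of an RWP agent need not grow linearly with age. At high resolution it can be held to $2\sigma^2(1-2^{-J})$, and no causal code does better on average. The design of the polling and the queue is then worth at most a factor of two in the setting of Corollary~\ref{cor:any}. The best continuous-time constant for reports sent at the start of a hop remains open. So do the cases of noisy position measurements and of polling that depends on the headings.

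\section*{Appendix-A}
We prove Theorem~\ref{thm:ach}. Put $e_n=S_n-z_n$, $R_n=|e_n|$ and $X_n=e_{n-1}+L_nU_n$, so that $e_n=X_n-L_n\hat U_n$. The angle $\delta_n$ from $\hat U_n$ to $X_n$ satisfies $L_n|\delta_n|\le\ell$. Hence
\begin{equation}
R_n\le\big||X_n|-L_n\big|+\ell\le R_{n-1}+\ell .
\end{equation}

\emph{Moments.} Given $e_{n-1}$ and $L_n$, the event $-R_{n-1}/2\le U_n\cdot e_{n-1}\le0$ has probability at least $1/6$. On this event,
\[
L_n-\tfrac12R_{n-1}\le|X_n|\le (L_n^2+R_{n-1}^2)^{1/2},
\]
and so $\big||X_n|-L_n\big|\le R_{n-1}-\frac12\min(R_{n-1},L_n)$.

Choose $L_*>0$ with $\Prb(L_1\ge L_*)\ge1/2$. Let $\ell\le L_*/96$ and $Q_n=\exp(R_n/(48\ell))$. If $R_{n-1}\ge96\ell$, the mean of $Q_n$ given the earlier hops is at most
\[
e^{1/48}\big(1-(1-e^{-1})/12\big)Q_{n-1}\le0.97\,Q_{n-1}.
\]
Otherwise $Q_n\le e^{97/48}<8$. Thus $\E Q_n\le0.97\,\E Q_{n-1}+8$. Every moment of $R_n/\ell$ is therefore bounded uniformly in $n$ and $\ell$.

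\emph{Recursion.} Fix a deterministic $k$ and let $r_n=S_n-\hat S_{n,k}=e_n-\Pi_n\cdots\Pi_{k+1}e_k$, so that $r_k=0$. Since $e_n-e_{n-1}=L_n(U_n-\hat U_n)$, for $n>k$ we have exactly
\begin{equation}\label{eq:comp}
\hat U_n\cdot r_n=\hat U_n\cdot r_{n-1}-\frac{|e_n-e_{n-1}|^2}{2L_n},
\qquad \hat U_n^{\perp}\cdot r_n=|X_n|\sin\delta_n .
\end{equation}
Let $\Theta=\ell+R_k+R_{n-1}$. It bounds $R_{n-1}$, $R_n$, $|r_{n-1}|$ and $|r_n|$.

Condition on $(T,U^{n-1})$, and suppose first that $\Theta\le L_n/2$. The two components in \eqref{eq:comp} equal $\hat U_n\cdot r_{n-1}$ and $L_n\delta_n$, up to $O(\Theta^2/L_n)$. The map $\arg U_n\mapsto\arg X_n$ is a bijection of the circle with derivative
\[
L_n(L_n+e_{n-1}\cdot U_n)/|X_n|^2 .
\]
So $\arg X_n$ has density $(1+O(\Theta/L_n))/(2\pi)$. Under an exactly uniform angle, $\E\Pi_n$ is half the identity because $K_n\ge3$. Also, $\delta_n$ is then independent of $\hat U_n$ and uniform on $(-\pi/K_n,\pi/K_n)$, where $\pi L_n/K_n=\ell+O(\ell^2/L_n)$. With $\Xi=\Theta^2\min(1,\Theta/L_n)$, it follows that
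\begin{align}
\E\big[|r_n|^2\mid T,U^{n-1}\big]&=\tfrac12|r_{n-1}|^2+\sigma^2+O(\Xi),\label{eq:rec}\\
\E\big[r_n\cdot r_{n-1}\mid T,U^{n-1}\big]&=\tfrac12|r_{n-1}|^2+O(\Xi).\label{eq:cross}
\end{align}
The implied constants are absolute. If $\Theta>L_n/2$, both statements hold trivially, since every term is $O(\Theta^2)$.

Now $\Xi\le(\Theta^3/\ell)\min(1,\ell/L_n)$, and $L_n$ is independent of $\Theta$. So $\E\Xi=O(\zeta\ell^2)$, where $\zeta=\E\min(1,\ell/L_1)\to0$. Iterating \eqref{eq:rec} gives, uniformly in $k\le n$,
\begin{equation}\label{eq:fixedk}
\E\Big|\,\E\big[|S_n-\hat S_{n,k}|^2\mid T\big]-2\sigma^2(1-2^{k-n})\Big|=O(\zeta\ell^2).
\end{equation}

Take $h=\lceil\zeta^{-1/2}\rceil$ and note that $z_n=\hat S_{n,0}$. The server uses one of at most $h+2$ values of $k$, selected by $T$. Summing \eqref{eq:fixedk} over these values gives
\[
\E|S_n-\hat S_n|^2\le2\sigma^2\E[1-2^{-J_n}]+2\sigma^22^{-h}+O(h\zeta\ell^2).
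\]
The last two terms are $o(\ell^2)$. \hfill$\square$

\section*{Appendix-B}
The converse needs a rate-distortion bound for the uniform source at low rates, where the Shannon lower bound is negative. Let
\[
f(w)=w^2-1-2\log w\ge0 .
\]

\begin{lem}\label{lem:unif}
Let $X$ be uniform on an interval, let $V$ be any real random variable, and put $t=\Var(\E[X|V])/\Var X$. Then
\begin{equation}\label{eq:rd}
I(X;V)\ge-\log(1-t/2).
\end{equation}
Consequently, if $\Var X=\sigma^2w^2$ with $w>0$, then
\begin{equation}\label{eq:lag}
\E(X-V)^2+2\sigma^2I(X;V)\ge\sigma^2\big(1+2\log w-f(w)\big).
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:rd}, take $X$ uniform on $[-\sqrt3,\sqrt3]$. The case $t=0$ is trivial, and $t=1$ forces $I(X;V)=\infty$. Let $Z(b,c)=\E e^{bX-cX^2}$.

We use the following standard fact~\cite[Ch.~3]{wj}. For a minimal exponential family with bounded statistics, the mean map is a diffeomorphism from the parameter space onto the interior of the convex hull of the support of the statistics. Hence for each $|a|<1$ there is a unique pair $(b,c)$, smooth in $a$, such that the law $q_a\propto e^{bx-cx^2}$ on $[-\sqrt3,\sqrt3]$ has mean $a$ and second moment $1$. Here $b$ has the sign of $a$. The function
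\[
\psi(a)=ba-c-\log Z(b,c)
\]
satisfies $\psi(0)=0$ and $\psi'(a)=b$.

\emph{Step 1: $\psi(a)\ge-\log(1-a^2/2)$ for $0<a<1$.}
Write $\langle\cdot\rangle$ for the mean under $q_a$, and let $\tau(x)=(3-x^2)/2$. Then $\langle\tau\rangle=1$, and $\tau$ vanishes at the endpoints. Integration by parts gives
\[
\langle xg\rangle=\langle\tau g'+\tau g\,(b-2cx)\rangle
\]
for smooth $g$. The choices $g=1$ and $g=x$ yield $a=b-2c\langle\tau x\rangle$ and $b\langle\tau x\rangle=2c\langle\tau x^2\rangle$. Therefore
\begin{equation}\label{eq:stein}
a=b\Big(1-\frac{\langle\tau x\rangle^2}{\langle\tau x^2\rangle}\Big)
=b\Big(1-\frac{(3a-\langle x^3\rangle)^2}{2(3-\langle x^4\rangle)}\Big).
\end{equation}

Given $|x|$, the mean of $x$ is $x^2\chi(|x|)$, where $\chi(y)=\tanh(by)/y$ is decreasing. Chebyshev's association inequality under the probability measure $x^2\,dq_a$ gives
\[
\langle x^3\rangle=\langle x^4\chi\rangle\le\langle x^4\rangle\langle x^2\chi\rangle=a\langle x^4\rangle .
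\]

The law of $y=x^2$ under $q_a$ has density $\varrho(y)\propto e^{-cy}\cosh(b\sqrt y)$ relative to the law of $X^2$. This density is log-concave, again because $\chi$ decreases. So $\{\varrho\ge1\}$ is an interval $[y_1,y_2]$, and $(\varrho(y)-1)(y-y_1)(y-y_2)\le0$ on $[0,3]$. Integrate this against the law of $X^2$. The two laws have the same mass and the same mean, so $\langle x^4\rangle\le\E X^4=9/5$.

The fraction in \eqref{eq:stein} is thus at least $a^2(3-\langle x^4\rangle)/2\ge 3a^2/5\ge a^2/2$. Hence $\psi'(a)=b\ge a/(1-a^2/2)$, and we integrate.

\emph{Step 2: $I(X;V)\ge\psi(\sqrt t)$.}
Fix $a=\sqrt t$ and its pair $(b,c)$. Let $\phi(y)=\log Z(y,c)$, an even function. We claim that $\phi'(y)/y$ is nonincreasing for $y>0$. This is a weak form of the GHS inequality~\cite{emn}, and we prove it directly.

The function $\tau_c(x)=\frac12\int_0^{3-x^2}e^{-cu}du$ decreases in $|x|$, vanishes at the endpoints, and satisfies $(\tau_ce^{-cx^2})'=-xe^{-cx^2}$. By parts, $\phi'(y)/y$ is the mean of $\tau_c$ under the law $\propto e^{yx-cx^2}$. Under this law $|x|$ increases stochastically with $y$, because $\cosh(y'x)/\cosh(yx)$ increases in $|x|$ when $y'>y\ge0$. This proves the claim.

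Since $\phi'(b)=a$, the claim shows that $\phi(y)-ay^2/(2b)$ is largest at $y=\pm b$. That is,
\begin{equation}\label{eq:ghs}
\phi(y)\le\phi(b)+\frac{a}{2b}(y^2-b^2)\qquad\text{for all real }y .
\end{equation}
Let $y_V=(b/a)\E[X|V]$, so that $\E y_V^2=b^2$ and $\E[y_VX]=ba$. Apply the Gibbs variational inequality to the law of $X$ given $V$, with test function $y_Vx-cx^2$. Averaging and using \eqref{eq:ghs} gives
\[
I(X;V)\ge\E\big[y_VX-cX^2-\phi(y_V)\big]\ge ba-c-\phi(b)=\psi(a).
\]
This proves \eqref{eq:rd}.

Finally, put $s=1-t/2$. The left side of \eqref{eq:lag}, divided by $\sigma^2$, is at least
\[
w^2(2s-1)-2\log s=2\big(w^2s-\log(w^2s)\big)+4\log w-w^2\ge2+4\log w-w^2 .
\]
The last expression equals $1+2\log w-f(w)$.
\end{proof}

\section*{Appendix-C}
Throughout this appendix we condition on a value of $T$. The only remaining randomness in the system is the heading sequence $\omega$. For functions $Z$ and $G$ of $\omega$, with $Z$ scalar or planar, define the potential
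\begin{equation}
\Lambda(Z|G)=\inf_V\big\{\E|Z-V|^2+2\sigma^2I(\omega;V|G)\big\},
\end{equation}
where $V$ ranges over all random variables jointly distributed with $\omega$. This is the usual rate-distortion Lagrangian (see, e.g.,~\cite{rose}), with information priced at $2\sigma^2$ per nat. We use three properties.
\begin{itemize}
\item[(P1)] $0\le\Lambda(Z|G)\le\E|Z-\E[Z|G]|^2$. Take $V=\E[Z|G]$.
\item[(P2)] If $Z_1,Z_2$ are the coordinates of $Z$ in an orthonormal basis, then $\Lambda(Z|G)\le\Lambda(Z_1|G)+\Lambda(Z_2|G)$. Take $V_1,V_2$ conditionally independent given $\omega$.
\item[(P3)] If $Z$ and $G$ are functions of $F=F(\omega)$, then $\Lambda(Z|G)\le\E|Z-V|^2+2\sigma^2I(F;V|G)$ for every channel from $F$ to $V$. Generate $V$ from $F$ alone.
\end{itemize}
For $k\le n$, let $D_{n,k}$ be the minimum mean squared error of $S_n$ given $(U^k,M^n)$, and let $\Lambda_{n,k}=\Lambda(S_n|U^k,M^n)$. Assume that $H_n=H(M_n|M^{n-1})$ is finite, and define the excess rate
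\[
x_n=H_n-\log(\pi L_n/\ell).
\]

\begin{lem}\label{lem:hop}
For each $\eta>0$ there is a constant $C$, depending only on $\eta$, with the following property. For every encoder there are numbers $\alpha_n\in[0,\infty)$, not depending on $k$, such that for all $k<n$,
\begin{align}
\Lambda_{n,k}&\ge\tfrac12\Lambda_{n-1,k}+\sigma^2(1-\alpha_n)-\mathcal E_{n,k},\label{eq:L}\\
D_{n,k}&\ge\tfrac12\Lambda_{n-1,k}+\sigma^2(1+\alpha_n)-\mathcal E_{n,k},\label{eq:D}
\end{align}
where
\[
\mathcal E_{n,k}=2\sigma^2x_n+\eta(\sigma^2+D_{n,k}+D_{n-1,k})+C\sigma^2\mathbf 1\{L_n<C\ell\}.
\]
\end{lem}

The opposite signs of $\alpha_n$ are what make the converse sharp. An encoder may lower the potential passed to later hops, but it pays the same amount in present error.

\begin{proof}
Rescale lengths so that $L_n=1$. Write $S^-=S_{n-1}$, $U=U_n$, $S=S^-+U$, $M=M_n$, $F=U^{n-1}$ and $G=(U^k,M^{n-1})$. Then $G$ and $S^-$ are functions of $F$, and $U$ is independent of $F$. Abbreviate the quantities at time $n$ by $D,\Lambda$ and those at time $n-1$ by $D^-,\Lambda^-$.

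Let $B\ge8$ be a multiple of $4$, to be chosen large in terms of $\eta$. Put $\beta=\pi/B$ and $C=\beta^{-3}$.

\emph{Short hops: $\ell>\beta^3$.} If $V$ reproduces $S$, then $V-U$ reproduces $S^-$ with the same error, and
\[
I(F;V-U|G)\le I(F;V,M|G,U)\le I(\omega;V,M|G)\le H_n+I(\omega;V|G,M).
\]
By (P1) and (P3),
\[
D\ge\Lambda\ge\Lambda^--2\sigma^2H_n\ge\tfrac12\Lambda^--2\sigma^2x_n-2\sigma^2\log(\pi C).
\]
Since $C>16$, we have $1+2\log(\pi C)\le C$. Both claims follow with $\alpha_n=0$.

From now on $\ell\le\beta^3$. Cut the circle into $B$ equal arcs, and let $A$ be the arc containing $U$. Let $\nu_A$ be its midpoint, and write $U=\nu_A\cos\theta+\nu_A^\perp\sin\theta$ with $|\theta|\le\beta$. Put $W=(G,M,A)$ and
\[
m=\E\big|U-\E[U|G,M]\big|^2\le2D+2D^- .
\]

\emph{Step 1: the arc is almost known.} Guess $A$ by the direction of $\E[U|G,M]$. The distance from $U$ to the boundary of the cone over its arc is $\sin(\beta-|\theta|)$. This is at most $\beta^2$ with probability at most $2\beta$. By Markov's inequality, the guess fails with probability $P_e\le2\beta+m/\beta^4$. The binary entropy of $P_e$ is at most $\beta+P_e\log(1/\beta)$. Fano's inequality and $\sigma^2\le\beta^5$ now give
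\begin{equation}\label{eq:fano}
\sigma^2H(A|G,M)\le3\beta\log(B/\beta)\,(\sigma^2+m).
\end{equation}

\emph{Step 2: information about the past requires long cells.} Given $(F,A,M)$, the angle $\theta$ is uniform on a measurable set $\mathcal C\subset[-\beta,\beta]$. Write the length of $\mathcal C$ as $2\ell w$. Then $H(M|F,A)=-\E\log(\ell w/\beta)$. Define
\[
\alpha_n=\E f(w).
\]
It does not depend on $k$. It is finite because $w\le\beta/\ell$ and $H(M|F,A)\le H_n$.

Since $A$ is uniform and independent of $G$, we have $H(M|G,A)=H(M|G)+H(A|G,M)-\log B$. Subtracting $H(M|F,A)$ and using $H(M|G)\le H_n$ gives
\begin{equation}\label{eq:leak}
I(F;M|G,A)\le x_n+H(A|G,M)+\E\log w .
\end{equation}

Now take any reproduction $V$ of $S$ with finite cost. By the chain rule,
\begin{equation}\label{eq:chain}
I(\omega;V|G,M)\ge I(F;V|W)+I(U;V|F,A,M).
\end{equation}

\emph{Step 3: the radial coordinate.} Let $V'=\nu_A\cdot V-\E[\cos\theta|W]$. Two points $U,U'$ of the same arc satisfy $|\cos\theta-\cos\theta'|\le\beta|U-U'|$. Applied to conditionally independent copies given $W$, this shows $\E\Var(\cos\theta|W)\le\beta^2m$. The inequality $(y+y')^2\le(1+\beta)y^2+(1+1/\beta)y'^2$ then gives
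\[
\E(\nu_A\cdot S^--V')^2\le(1+\beta)\E\big(\nu_A\cdot(S-V)\big)^2+2\beta m .
\]
By data processing, $I(F;V'|G,A)\le I(F;M|G,A)+I(F;V|W)$.

Conditioning on $A=i$ does not change the law of $F$. So (P3) applies to $\nu_i\cdot S^-$ and the channel from $F$ to $V'$ given $A=i$. The set of midpoints is invariant under a quarter turn, so (P2) gives $B^{-1}\sum_i\Lambda(\nu_i\cdot S^-|G)\ge\Lambda^-/2$. Averaging over $i$, we obtain
\begin{equation}\label{eq:rad}
(1+\beta)\E\big(\nu_A\cdot(S-V)\big)^2+2\sigma^2I(F;V|W)
\ge\tfrac12\Lambda^--2\sigma^2I(F;M|G,A)-2\beta m .
\end{equation}

\emph{Step 4: the tangential coordinate.} Condition on $(F,A,M)$. The length $\xi$ of $\mathcal C\cap[-\beta,\theta]$ is uniform on $[0,2\ell w]$, so it has variance $\sigma^2w^2$. Since $\nu_A^\perp\cdot S=\nu_A^\perp\cdot S^-+\sin\theta$, we can write $\xi=g(\nu_A^\perp\cdot S)$. Here $g$ is determined by $(F,A,M)$ and, extended by constants, is $(1/\cos\beta)$-Lipschitz on $\mathbb R$. Also $1/\cos^2\beta\le1+\beta$.

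Apply \eqref{eq:lag} to $\xi$ and $g(\nu_A^\perp\cdot V)$, use data processing, and average:
\begin{equation}\label{eq:tan}
(1+\beta)\E\big(\nu_A^\perp\cdot(S-V)\big)^2+2\sigma^2I(U;V|F,A,M)
\ge\sigma^2(1+2\E\log w-\alpha_n).
\end{equation}
If $V=\E[S|G,M]$, then $V$ is constant under the conditioning. The left side is then at least
\[
\sigma^2\E w^2=\sigma^2(1+2\E\log w+\alpha_n).
\]

\emph{Step 5: combining.} Add \eqref{eq:rad} and \eqref{eq:tan}, and use \eqref{eq:leak} and \eqref{eq:chain}. The terms $\E\log w$ cancel, leaving
\[
(1+\beta)\big\{\E|S-V|^2+2\sigma^2I(\omega;V|G,M)\big\}
\ge\tfrac12\Lambda^-+\sigma^2(1-\alpha_n)-2\sigma^2x_n-2\sigma^2H(A|G,M)-2\beta m .
\]
The infimum of the expression in braces is $\Lambda$. For $V=\E[S|G,M]$ that expression equals $D$, and $-\alpha_n$ may be replaced by $+\alpha_n$.

By \eqref{eq:fano} and $\Lambda\le D$, the remaining error terms in either case total at most
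\[
\beta D+2\beta m+6\beta\log(B/\beta)(\sigma^2+m).
\]
This is at most $\eta(\sigma^2+D+D^-)$ once $B$ is large enough.
\end{proof}

\section*{Appendix-D}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $T$, and put $\bar D_n=D_{n,k_n}$ and $\bar D_0=0$. The delivered fixes are functions of $U^{k_n}$, so the server's conditional error is at least $\bar D_n$.

If $k_n<n$, apply \eqref{eq:D} once and then \eqref{eq:L} repeatedly, always with $k=k_n$:
\begin{equation}\label{eq:unroll}
\bar D_n\ge2\sigma^2(1-2^{-J_n})
+\sigma^2\Big(\alpha_n-\sum_{k_n<j<n}2^{j-n}\alpha_j\Big)
-\sum_{k_n<j\le n}2^{j-n}\mathcal E_{j,k_n}.
\end{equation}
Sum this over all $n\le N$ with $k_n<n$. For the other $n$, we have $1-2^{-J_n}=0$.

Suppose that $\alpha_j$ occurs with a negative sign for some $n>j$. Then $k_j\le k_n<j$, so $\alpha_j$ also occurs with coefficient $+1$ for $n=j$. Since $\sum_{n>j}2^{j-n}\le1$, the $\alpha$ terms have a nonnegative sum.

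For $k_n\le j\le n$ we have $D_{j,k_n}\le\bar D_j$, again because $k_j\le k_n$. Also, $H_j\le\log K_j$ gives $x_j\le\log(1+\ell/(\pi L_j))$. Hence
\[
(1+4\eta)\sum_{n=1}^N\bar D_n\ge2\sigma^2\sum_{n=1}^N
\Big[1-2^{-J_n}-\eta-2\log\Big(1+\frac{\ell}{\pi L_n}\Big)-C\,\mathbf 1\{L_n<C\ell\}\Big].
\]
Average over $T$ and divide by $N$. For fixed $\eta$, the means of the last two terms in the bracket tend to zero with $\ell$, by dominated convergence. Since $\Gamma_N\le1$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Define $\ell$ by $\E\log(\pi L_1/\ell)=R$. The claimed value is then $(2+o(1))\sigma^2$.

The sector code at resolution $\ell'$ has entropy rate at most
\[
\E\log\lceil\pi L_1/\ell'\rceil\le R-\log(\ell'/\ell)+\E\log\big(1+\ell'/(\pi L_1)\big).
\]
Some $\ell'=(1+o(1))\ell$ therefore meets the constraint. Theorem~\ref{thm:ach} gives the upper bound.

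For the lower bound, take an admissible code with $\Aw<\infty$. Its entropies $H_n$ are finite for almost every $T$. Add \eqref{eq:L} and \eqref{eq:D} with $k=0$, so that $\alpha_n$ cancels. Sum over $n$ and use $\Lambda_{N,0}\le D_{N,0}$:
\[
D_{N,0}+(1+4\eta)\sum_{n=1}^ND_{n,0}\ge2\sigma^2\sum_{n=1}^N\big[1-\eta-2x_n-C\,\mathbf 1\{L_n<C\ell\}\big].
\]
Average over $T$. The rate constraint gives $\limsup_NN^{-1}\sum_{n\le N}\E x_n\le0$. Since $\Aw<\infty$, the means $\E D_{N,0}$ are bounded along a subsequence. Dividing by $N$ and following that subsequence yields
\[
(1+4\eta)\Aw\ge2\sigma^2\big(1-\eta-C\,\Prb(L_1<C\ell)\big).
\]
Divide by $\sigma^2$, let $R\to\infty$, and then let $\eta\to0$.
\end{proof}

\section*{Appendix-E}
Let $\mathsf G$ be geometric, with $\Prb(\mathsf G=j)=p(1-p)^j$ for $j\ge0$, and let $\mathsf G=\infty$ if $p=0$. Then $\E2^{-\mathsf G}=2p/(1+p)$.

\begin{proof}[Proof of Corollary~\ref{cor:any}]
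Service times are positive, so the freshest delivered fix is no later than the last waypoint polled before $n$. Thus $J_n$ is stochastically at least $\min(n,1+\mathsf G)$, with equality for D/D/1. Every limit point of $\Gamma_N$ therefore lies in $[1/(1+p),1]$. The left end is the limit for D/D/1, and the right end is the limit without polling. Apply Theorems~\ref{thm:ach} and~\ref{thm:conv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dd1}]
At time $(n+u)D_a$, with $0\le u<1$, let $k$ be the index of the freshest delivered fix. Then $J=n-k$ has the law of $\min(n,\mathsf G+\mathbf 1\{u<d\})$. As $n\to\infty$,
\begin{equation}\label{eq:phase}
\E[1-2^{-J}]\to\frac{1-p+p\,\mathbf 1\{u<d\}}{1+p}.
\end{equation}

(i) The heading $U_{n+1}$ has mean zero and is independent of $S_n$ and the server's data. The mean squared error of any estimate is therefore $u^2v^2D_a^2$ plus its mean squared error as an estimate of $S_n$. Apply Theorems~\ref{thm:ach} and~\ref{thm:conv} for each $u$. Their error terms are uniform, so we may integrate \eqref{eq:phase} over $u$.

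(ii) The server already holds $M_{n+1}$ and uses $(1-u)\hat S_{n,k}+u\hat S_{n+1,k}$. No cutoff is needed, because for deterministic hops the conditional mean in \eqref{eq:fixedk} does not depend on $T$. By \eqref{eq:rec}--\eqref{eq:fixedk}, the mean squared error given $T$ is
\[
\sigma^2\big[u^2+(2-2u+u^2)(1-2^{-J})\big]+o(\ell^2).
\]
Using \eqref{eq:phase} and integrating over $u$ gives \eqref{eq:new}. The final inequality there follows from $6d-3d^2+d^3\le4$.
\end{proof}

\end{document}
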